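# On Sharp Generalized Decisions: Reducts, Graphs and Weakly Private Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision systems in which each subset of attributes either determines the decision for all objects or leaves all decisions possible for all objects. They coincide with weakly private secret sharing schemes. We prove that if there are $n$ attributes, $k$ decisions and no reduct has more than two attributes, then $80kn^6$ values per attribute suffice. Thus every graph admits weakly private sharing of an $\ell$-bit secret with shares of $\ell+O(\log n)$ bits. For one-bit secrets, some graphs need $\Omega(\sqrt{\log n})$ bits. With three attributes per reduct, the worst case jumps to $\ell+\Omega(n^{1/4})$ bits for every $\ell$. The extension to all $\ell$ follows from a general reduction of long secrets to one-bit secrets.

**Keywords:** Rough sets · Generalized decision functions · Decision reducts · Secret sharing

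## 1 Introduction

Generalized decision functions describe which decisions remain possible when only some attributes are observed [1,2]. Ślęzak [1] treats them as a counterpart of conditional probabilities and uses them to define independence, approximate reducts and ensembles. We ask what it costs to prescribe these functions. How many values must attributes have, if given subsets are to be the reducts and the decision is to be $\partial$-independent from every subset which contains no reduct? In cryptography, this is the question about the share size of weakly private secret sharing [3,4]. We show that the cost, counted in bits beyond the length of the decision, is at most logarithmic in the number of attributes when reducts have size two. It can be polynomial when they have size three. Both statements hold for every number of decisions.

Sections 2–3 fix the notions and discuss earlier work. Section 4 gives the construction for reducts of size two, that is, for graphs. To our knowledge, the best earlier bound for one-bit secrets was $O(n/\log n)$ bits, so the improvement is exponential. Sections 5–6 give lower bounds for two decisions. Section 7 transfers lower bounds to any number of decisions, losing a constant factor and $O(\log n)$ bits. Section 8 lists the remaining gaps.

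## 2 Sharp Decision Systems

A decision system $\mathbb A=(U,A\cup\{d\})$ has a finite non-empty set of objects $U$, conditional attributes $A$ and a decision $d$. We write $V_a$ for the set of values of an attribute $a$, $B(u)$ for the vector of values of $u$ on $B\subseteq A$, and $[u]_B$ for the class of objects which agree with $u$ on $B$. The generalized decision is
$$\partial_B(u)=\{d(u'):u'\in[u]_B\}.$$
We put $k=|V_d|$ and assume $k\ge2$. Logarithms are binary.

**Definition 1.** *An access structure on $A$ is an upward closed family $\Gamma\subseteq2^A$ with $\emptyset\notin\Gamma$ and $A\in\Gamma$. Its rank is the largest size of its minimal members. We say that $\mathbb A$ is sharp and realizes $\Gamma$, if and only if for all $u\in U$ and $B\subseteq A$*
$$\partial_B(u)=\{d(u)\}\ \text{ when }B\in\Gamma,\qquad \partial_B(u)=V_d\ \text{ when }B\notin\Gamma .$$

In sharp systems, different criteria of attribute reduction considered in [1] lead to the same answer. Recall that $g_\partial(B)$ is the average of $1/|\partial_B(u)|$ over $U$. A set $B$ is an embedded $\partial$-decision reduct if no proper subset induces the same generalized decisions. It is a $\partial$-decision reduct if, in addition, $\partial_B=\partial_A$.

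**Proposition 1.** *Let $\mathbb A$ realize $\Gamma$ and let $0\le\varepsilon<1-1/k$. The following families coincide: minimal members of $\Gamma$, $\partial$-decision reducts, non-empty embedded $\partial$-decision reducts, and minimal sets $B$ with $g_\partial(B)\ge1-\varepsilon$. Moreover, if $\bigcap_i\partial_{B_i}(u)=\partial_A(u)$ for some $u$, then some $B_i$ contains a reduct.*

*Proof.* Only two functions $\partial_B$ occur. For $B\in\Gamma$ we have $\partial_B=\partial_A$ and $g_\partial(B)=1$. For other sets, $\partial_B=\partial_\emptyset$ is constantly $V_d$ and $g_\partial(B)=1/k$. ∎

Without sharpness, any family of reducts can be obtained with binary attributes, by the usual discernibility construction [5]. One takes the zero vector with decision 0 and the indicator vectors of the sets $A\setminus T$, $T\notin\Gamma$, with decision 1. Sharpness requires an insufficient subset to fail on every object, and this has a cost.

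**Definition 2.** *Let $q(\Gamma,k)$ be the minimum of $\max_{a\in A}|V_a|$ over systems with $k$ decisions which realize $\Gamma$. The overhead of $\Gamma$ is*
$$\rho(\Gamma,k)=\log q(\Gamma,k)-\log k .$$
*By $\rho(n,k)$ we denote its maximum over access structures with at most $n$ attributes, and by $\rho_r(n,k)$ the maximum over those of rank at most $r$.*

Overhead is non-negative. Indeed, let $a$ belong to a minimal member $B$ of $\Gamma$. There are $k$ objects which agree on $B\setminus\{a\}$ and have different decisions, so they differ on $a$.

## 3 Weakly Private Secret Sharing

Let us read attributes as parties, their values as shares and the decision as a secret of $\ell=\log k$ bits. Sharp systems are then the weakly private schemes of Beimel and Franklin [3], a notion which goes back to combinatorial studies of ideal schemes [6]. The optimal share size is $\ell+\rho(\Gamma,k)$. Weak privacy does not limit probabilistic leakage. However, the support of every perfect scheme is weakly private, so $\rho$ measures how much can be proved about perfect schemes from their supports alone.

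Beimel and Franklin showed that overhead is bounded independently of $k$, by a quantity which can be exponential in $n$. Beimel, Ishai, Kushilevitz and Li [4] obtained shares of size $O(n)$ for all access structures, and of constant size when all sets outside $\Gamma$ have constant size. For large $k$, support arguments have given bounds such as $k+\Omega(\sqrt k)$ values for the Vámos matroid [7]. For perfect schemes, entropy arguments give shares of $\Omega(\ell n/\log n)$ bits [8], recently improved to $\Omega(\ell n)$ [9].

A graph defines an access structure whose minimal members are its edges. Privacy is then required for all independent sets, however large. For one-bit secrets, the classical worst-case bounds for perfect schemes on graphs are $O(n/\log n)$ [10] and $\Omega(\log n)$ [11,12].

We will generate sharp systems by the following process.

**Definition 3.** *A run for $\Gamma$ is a sequence $(T_1,s_1),\dots,(T_\tau,s_\tau)$, where $T_1=\emptyset$, $T_t\notin\Gamma$ and $s_t\in V_d$. At step $t$, the attributes in $T_t$ are frozen and keep their values. The others are active and receive new values from fixed finite sets, by a rule which may depend on the run so far. The outcome of the run is the final vector of values together with the decision $s_\tau$.*

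**Proposition 2.** *Suppose that, for each minimal $B\in\Gamma$, the decision of an outcome is a function of its values on $B$. Then the set of all outcomes realizes $\Gamma$.*

*Proof.* For $B\notin\Gamma$ and $s\in V_d$, any run can be extended by the step $(B,s)$. This keeps the values on $B$ and changes the decision to $s$. ∎

The linear bound below should be credited to [4]. We give a short proof of the form that we need, using handshake bits known from distributed computing [13].

**Proposition 3.** *For all $n$ and $k$ we have $\rho(n,k)\le n-1$.*

*Proof.* Order the attributes. For each pair $a<b$, both attributes store one bit. Equal bits mean that $a$ is newer than $b$, and different bits mean the opposite. At step $t$, the active attributes store $s_t$ and, one after another, set their own $n-1$ bits so as to become newer than all other attributes. The bits then describe a linear order with the active attributes on top. Each $B\in\Gamma$ contains an active attribute and sees the order on $B$. Its newest attribute holds the current decision. ∎

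## 4 Reducts with Two Attributes

The above bits are a form of bounded time-stamps, and Israeli and Li [14] proved that comparing arbitrary pairs of time-stamps requires $\Omega(n)$ bits. For an edge of a graph we have more information: as long as one end is frozen, the other is active at every step. We exploit this by grouping the active attributes according to their seniority.

**Theorem 1.** *If $\Gamma$ has $n$ attributes and rank at most 2, then $q(\Gamma,k)\le80kn^6$ for every $k\ge2$. Consequently, $\rho_2(n,k)\le6\log n+7$.*

The rule maintains a list $K_1,\dots,K_p$ of non-empty *cohorts*, which partition the active attributes. A cohort keeps its position and its *name*, an element of $\{1,\dots,3n+1\}$, for its whole life. It may lose members but never gains any. After the first step, the list consists of a single cohort $A$. A later step $(T,s)$ is processed as follows.

1. Let $i$ be the least position with $K_i\cap T\ne\emptyset$, or $i=p$ if there is none. We call $K_i$ the *trigger*.
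2. Remove the elements of $T$ from $K_i$ and delete $K_{i+1},\dots,K_p$ from the list. Delete $K_i$ too if it has become empty.
3. If some active attributes belong to no remaining cohort, append them to the list as one new cohort. Give it a name which occurs in no attribute value from before this step. If the trigger was deleted, we say that the new cohort *replaces* it.

After each step $(T,s)$, every attribute in $K_j$ receives a value consisting of $s$, the position $j$ and at most three *records* of the form (name, current size). They describe:

- the cohort $K_j$;
- the cohort $K_{j-1}$, if $j>1$;
- the cohort replaced by $K_j$, if there is one, with size 0.

At most $3n$ names occur in the attribute values at any moment, so a new name is always available.

**Proposition 4.** *After each step, equal names in the current attribute values, including the frozen ones, refer to the same cohort.*

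*Proof.* We use induction on steps. Every cohort mentioned after a step, except for the new one, was also mentioned before it. This is clear for frozen values. A cohort which was on the list before the step was mentioned by its members. A cohort replaced at an earlier step was mentioned by the members of its replacement. Finally, the new cohort has a name different from all previously mentioned names. ∎

We say that a value *supersedes* another value if they have records with the same name and the size is smaller in the first one.

**Proposition 5.** *Suppose that $x$ is active at step $t$ and frozen at steps $t+1,\dots,\tau$, where $\tau>t$, while $y$ is active at steps $t+1,\dots,\tau$. After step $\tau$, the value of $x$ does not supersede the value of $y$. Moreover, the value of $y$ supersedes the value of $x$ or contains a smaller position.*

*Proof.* The first claim follows from Proposition 4, since cohorts never grow and the value of $y$ was written later.

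Let $K$ be the cohort of $x$ after step $t$ and let $j$ be its position. If $j>1$, let $K^-$ be the cohort which is then at position $j-1$. We show that, after each of the steps $t+1,\dots,\tau$, the cohort $L$ of $y$ satisfies one of the following conditions:

- (a) $L$ has a position smaller than $j$.
- (b) $L$ has position $j>1$, while $K^-$ is still at position $j-1$ and has lost a member since step $t$.
- (c) $L$ is $K$, or replaces $K$, or directly follows $K$ on the list. In addition, if $j>1$, then $K^-$ is still at position $j-1$.

At step $t+1$ the attribute $x$ becomes frozen, so the trigger has a position $i\le j$ and loses a member. Afterwards the list has length at most $i+1$. If (a) fails, then $i\in\{j-1,j\}$. For $i=j-1$, the trigger $K^-$ has survived and $L$ is the new cohort at position $j$, which gives (b). For $i=j$, the trigger is $K$ and we obtain (c).

Consider a later step. Let $l$ be the position of $L$ before it and let $i$ be the position of the trigger. If $i\ge l$, then $L$ survives, because it keeps $y$, and the earlier cohorts do not change. So the same condition continues to hold.

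If $i<l$, then the trigger loses a member and $y$ moves to the new cohort, at position $i$ or $i+1$. Suppose that (a) fails after the step. Then $j-1\le i<l\le j+1$, so (b) or (c) held before the step. If $i=j-1$, the trigger is $K^-$ and it has survived, which gives (b). If $i=j$, then $l=j+1$. Hence the trigger is $K$, and the new cohort replaces it or directly follows it, which gives (c).

It remains to compare the values after step $\tau$. In case (a), $y$ has a smaller position. In case (b), both values have a record of $K^-$, and $y$ has the smaller size. In case (c), the same holds for $K$, which has lost $x$. ∎

*Proof of Theorem 1.* We apply Proposition 2. An attribute which alone belongs to $\Gamma$ is never frozen, so it holds the current decision.

For a minimal member $\{x,y\}$, we choose one of the two values and return its decision component. If exactly one value supersedes the other, we choose it. Otherwise we choose the one with the smaller position, breaking ties in a fixed way.

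If both attributes are active at the last step, either choice is correct. Otherwise, say, $x$ is frozen. Since $\{x,y\}\in\Gamma$, the attribute $y$ has been active at every step after the last update of $x$. By Proposition 5 we choose the value of $y$, which holds the current decision.

There are $k$ decisions and at most $n$ positions. Each of the first two records has at most $(3n+1)n$ possibilities, and the third has at most $3n+2$. Altogether there are at most $kn^3(3n+1)^2(3n+2)\le80kn^6$ values. ∎

Let us note that neither the update rule nor the comparison rule depends on the graph. Both work in polynomial time.

## 5 A Lower Bound for Graphs

In this section and the next one we assume $V_d=\{0,1\}$. We freeze attributes one after another and watch how the sets of possible values shrink. The idea of repeated halving comes from the lower bound for time-stamps in [14]. The additional difficulty here is that the frozen set must never contain a reduct.

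**Definition 4.** *Let $\mathbb A$ realize $\Gamma$. A context consists of a set $F\notin\Gamma$ of frozen attributes and a class $X=[u]_F$. For $B\subseteq A$ and $s\in\{0,1\}$ we put*
$$B(X,s)=\{B(u'):u'\in X,\ d(u')=s\}.$$
*If $F\cup B\notin\Gamma$ and $v$ occurs on $B$ within $X$, then freezing $B$ at $v$ means passing to the context formed by $F\cup B$ and $\{u'\in X:B(u')=v\}$.*

By sharpness, **the sets $B(X,s)$ are non-empty in every context**. Freezing can only shrink them. We always start with $F=\emptyset$ and $X=U$.

**Theorem 2.** *For every integer $h\ge1$ there is a bipartite graph with $2^{O(h^2)}$ vertices whose access structure satisfies $q(\Gamma,2)>2^h$. Consequently, $\rho_2(n,2)=\Omega(\sqrt{\log n})$.*

*Proof.* Put $q=2^h$, $p=512q^2$ and $e=2h+2$. Take the incidence graph between the points $A_0$ and the hyperplanes $A_1$ of the $e$-dimensional projective space over the field with $p$ elements. Each side has $N=1+p+\dots+p^e$ vertices. The degree is $\Delta=(N-1)/p$, so $p\Delta<N\le2p\Delta$.

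Any two vertices on one side have the same number $\mu$ of common neighbors. Hence the second singular value of the incidence matrix is $\sqrt{\Delta-\mu}\le\sqrt\Delta$. By the expander mixing lemma [15], the number of edges between subsets $H$ and $S$ of opposite sides is at most
$$\Delta|H||S|/N+\sqrt{\Delta|H||S|}.\tag{1}$$

Suppose that $\Gamma$ is realized with at most $q$ values per attribute. In a context with class $X$, the *labels* of a vertex $x\in A_s$ are the elements of $L(x)=\{x\}(X,s)$. The total number of labels is always positive and at most $2Nq$. We will perform $32q$ rounds, each of which freezes at most $h$ vertices and removes at least $N/16$ labels. This will be a contradiction.

Call a vertex *free* if, at the beginning of the round, it is neither frozen nor adjacent to a frozen vertex. Each side has at most $32qh\Delta\le N/16$ vertices which are not free. So at least $7N\Delta/8$ edges have two free ends.

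Consider such an edge, with ends $x\in A_0$ and $y\in A_1$, and labels $a\in L(x)$, $b\in L(y)$. We say that $a$ *excludes* $b$ if no object has $(x,y,d)=(a,b,1)$, and that $b$ *excludes* $a$ if no object has $(x,y,d)=(a,b,0)$. At least one of these holds, because $\{x,y\}\in\Gamma$. Freezing one end at a label removes the labels which it excludes from the other end.

By the minimax theorem, one of the two ends has a probability distribution on its labels which excludes each label of the other end with probability at least $1/2$. Direct the edge away from that end. By averaging, an edge $x\to y$ has the following property, with label sets taken at the beginning of the round:
$$\text{for every }Q\subseteq L(y),\text{ some }a\in L(x)\text{ excludes at least half of }Q.\tag{2}$$

By symmetry, assume that at least $7N\Delta/16$ edges are directed from $A_0$ to $A_1$. Let $S_0\subseteq A_1$ consist of the vertices with at least $\Delta/4$ incoming edges. From $7N\Delta/16\le|S_0|\Delta+N\Delta/4$ we get $|S_0|\ge N/8$. In this round we freeze only free vertices of $A_0$, so the frozen set remains independent.

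Suppose that, after $j\le h$ freezing operations in this round, we have a set $S_j\subseteq S_0$ such that
$$|S_j|\ge N/(8p^{2j})\quad\text{and}\quad|L(y)|\le q/2^j\ \text{ for all }y\in S_j .$$
Let $H\subseteq A_0$ consist of the vertices which have lost a label during this round. If $|H|\ge N/16$, we end the round.

Otherwise, note that $|S_j|\ge p^2/8\ge32p$, whence $N\le\Delta|S_j|/16$. By (1), at most $\Delta|S_j|/8$ edges join $H$ with $S_j$. Thus at least $\Delta|S_j|/8$ edges $x\to y$ have $x\notin H$ and $y\in S_j$.

For each of these edges, (2) gives a label $a$ of $x$ which excludes at least half of the current labels of $y$. This label is still available, since $x\notin H$. There are at most $Nq$ pairs $(x,a)$, so one of them serves at least
$$\frac{\Delta|S_j|}{8Nq}\ge\frac{|S_j|}{16pq}\ge\frac{|S_j|}{p^2}$$
vertices $y$. We freeze $x$ at $a$ and let these vertices form $S_{j+1}$.

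If the round did not end for any $j\le h$, we would obtain a non-empty set $S_{h+1}$ of vertices without labels, which is impossible. So every round ends as required. ∎

## 6 Reducts with Three Attributes

Theorem 1 does not extend to rank three. Below, a block of $t$ attributes takes part in $\binom t2$ reducts, one for each of its pairs. Single blocks of this kind appear in entropy bounds for perfect schemes [8,16]. We use many copies of a block, so that the third attribute of a reduct cannot keep track of all of them.

**Theorem 3.** *We have $\rho_3(n,2)=\Omega(n^{1/4})$.*

*Proof.* Let $t=\lfloor n^{1/4}\rfloor\ge2$, $R=\binom t2$ and $M=Rt+1$. List the pairs in $\{1,\dots,t\}$ as $E_1,\dots,E_R$. Take disjoint blocks $W_1,\dots,W_M$, each being a copy of $\{1,\dots,t\}$, and further attributes $z_1,\dots,z_R$. Denote by $E_i^j$ the copy of $E_i$ in $W_j$. The minimal members of $\Gamma$ are the sets
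$$\{z_i\}\cup E_i^j,\qquad 1\le i\le R,\quad1\le j\le M .$$
There are $Mt+R\le t^4\le n$ attributes. Consider a realization with at most $q$ values per attribute. We show that $\log q=\Omega(t)$, so we may assume $q<2^t$.

We perform $R$ rounds. In round $i$ we freeze either $z_i$ alone, or at most $t$ pairs $E_i^j$ lying in blocks untouched so far. Each touched block contains exactly one frozen pair, and $z_i$ is never frozen together with a copy of $E_i$. Thus the frozen set stays outside $\Gamma$. Since $M>Rt$, some block always remains untouched.

For the current context with class $X$, put
$$\mathcal N=\{(j,v):W_j\text{ is untouched},\ v\in W_j(X,0)\}.$$
This set is always non-empty and initially has at most $Mq^t$ elements. We show that each round can reduce it to at most $3/4$ of its size.

Let $X$ and $\mathcal N$ refer to the beginning of round $i$. For $b\in\{z_i\}(X,1)$, let $\mathcal N_b$ consist of those $(j,v)\in\mathcal N$ for which some $u\in X$ satisfies
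$$z_i(u)=b,\qquad W_j(u)=v,\qquad d(u)=0 .$$
If $|\mathcal N_b|\le\frac34|\mathcal N|$ for some $b$, we freeze $z_i$ at $b$. This replaces $\mathcal N$ by $\mathcal N_b$ and ends the round.

Otherwise $|\mathcal N\setminus\mathcal N_b|<\frac14|\mathcal N|$ for all $b$, and we freeze pairs. Let $X'$ be the current class, $\mathcal N'\subseteq\mathcal N$ the current version of $\mathcal N$, and $Q=\{z_i\}(X',1)$. As long as $|\mathcal N'|>\frac12|\mathcal N|$, each $\mathcal N_b$ with $b\in Q$ contains more than half of $\mathcal N'$. Hence some $(j,v)\in\mathcal N'$ belongs to $\mathcal N_b$ for at least half of the values $b\in Q$.

We freeze $E_i^j$ at the corresponding part of $v$. Together with any such $b$, these values force decision 0, because $\{z_i\}\cup E_i^j\in\Gamma$. Thus all such $b$ disappear from $Q$. The set $Q$ starts with fewer than $2^t$ elements and cannot become empty. So after fewer than $t$ such operations we reach $|\mathcal N'|\le\frac12|\mathcal N|$ and end the round.

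After all rounds we obtain $1\le(3/4)^RMq^t$. Since $M\le t^3$, it follows that
$$\log q\ge\frac{t-1}2\log\frac43-\frac{3\log t}t=\Omega(t).\qquad∎$$

## 7 Systems with Many Decisions

A bound on $q(\Gamma,2)$ says nothing about overhead once $k$ exceeds that bound. One might hope that attributes with very many values can store their auxiliary information for free. We show that this hope fails after a small extension of the access structure. We attach to every attribute a path on four vertices, the structure used by Benaloh and Leichter [17] to show that ideal schemes need not exist.

**Definition 5.** *Let $\Gamma$ be an access structure on $A$. For each $a\in A$ take new attributes $x_a,y_a,z_a$. The structure $\Gamma^+$ consists of all sets which contain a member of $\Gamma$ or one of the pairs $\{x_a,a\}$, $\{a,y_a\}$, $\{y_a,z_a\}$.*

The structure $\Gamma^+$ has $4|A|$ attributes. Its rank is at most the maximum of 2 and the rank of $\Gamma$, and it does not depend on $k$.

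**Theorem 4.** *For every access structure $\Gamma$ with $n$ attributes and every $k\ge2$,*
$$\rho(\Gamma^+,k)\ge\tfrac14\rho(\Gamma,2)-\log n-4 .$$

Fix a realization of $\Gamma^+$ with $k$ decisions and at most $q=q(\Gamma^+,k)$ values per attribute. Put $C=q/k\ge1$. For $a\in A$, let $w(a,v,s)$ be the number of values taken by $y_a$ on the objects with $a=v$ and $d=s$. Call the triple $(a,v,s)$ *popular* if $w(a,v,s)\ge k/(2nC)$. Call a decision *light* if it occurs in at most $P=8n^2C^3$ popular triples.

**Proposition 6.** *Let $T\subseteq A$, $T\notin\Gamma$ and $u\in U$. At least $k/4$ light decisions $s$ have the following property: there is $u'\in[u]_T$ such that $d(u')=s$ and $(a,a(u'),s)$ is popular for all $a\in A\setminus T$.*

*Proof.* The pair $\{a,y_a\}$ determines the decision, so $\sum_{v,s}w(a,v,s)\le q^2$ for each $a$. Hence there are at most $2n^2C^3k$ popular triples, and at most $k/4$ decisions are not light.

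Neither of the sets
$$T'=T\cup\{x_a,z_a:a\in A\setminus T\},\qquad T''=T\cup\{x_a,y_a:a\in A\setminus T\}$$
belongs to $\Gamma^+$. For each $r\in V_d$ choose $u_r\in[u]_{T'}$ with decision $r$. Then, for each $s\in V_d$, choose $u_{r,s}\in[u_r]_{T''}$ with decision $s$. All these objects belong to $[u]_T$.

Fix $a\in A\setminus T$. The objects $u_r$ agree on $z_a$ and $\{y_a,z_a\}\in\Gamma^+$, so the values $y_a(u_r)$ are pairwise different. Therefore, for given $v$ and $s$, the equality $a(u_{r,s})=v$ holds for at most $w(a,v,s)$ indices $r$.

Moreover, all objects $u_{r,s}$ agree on $x_a$ and $\{x_a,a\}\in\Gamma^+$. Among them, the value of $a$ determines $s$. So they produce at most $q$ different triples $(a,v,s)$. It follows that $(a,a(u_{r,s}),s)$ is unpopular for at most $q\cdot k/(2nC)=k^2/(2n)$ pairs $(r,s)$.

Summing over $a$, we see that at least $k^2/2$ pairs $(r,s)$ give only popular triples. These pairs involve at least $k/2$ decisions $s$, of which at least $k/4$ are light. ∎

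We call the decisions described in Proposition 6 *good* for $T$ and the vector $T(u)$. We now find a small sample of decisions which contains enough good ones for all vectors that the sample itself gives rise to.

*Proof of Theorem 4.* Put $\xi=nC\ge1$ and $m=\lceil50n\xi\rceil\le51n\xi$. It suffices to show that
$$q(\Gamma,2)\le2^{15}\xi^4.\tag{3}$$

If $k\le8m^2$, keep only the attributes in $A$ and the objects with two chosen decisions. The resulting system realizes $\Gamma$ with at most $Ck\le8m^2C\le2^{15}\xi^4$ values per attribute.

Let $k>8m^2$. Draw decisions $s_1,\dots,s_{2m}$ independently and uniformly, and split the sequence into two halves of length $m$. The probability of a repetition is below $1/4$.

A *code* is a pair of integers $(i,j)$ with $1\le i\le2m$ and $1\le j\le P$. For an attribute $a$, it denotes the $j$-th value $v$, in a fixed order, such that $(a,v,s_i)$ is popular. It denotes nothing if there is no such value. There are at most $2mP\le816\xi^4$ codes. If $s_i$ is light, then every value $v$ with $(a,v,s_i)$ popular is denoted by a code.

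A *pattern* consists of a set $T\subseteq A$ with $T\notin\Gamma$ and a code for each attribute in $T$. The set of patterns does not depend on the sample, and its size is at most
$$(2mP+1)^n\le(2^{10}\xi^4)^n\le2^{14n\xi}.$$
A pattern is *valid* if its codes denote a vector $T(u)$ for some $u\in U$. It *fails* if it is valid and one half of the sample contains no decision good for this vector.

Fix a pattern and condition on the at most $n$ samples mentioned in its codes. This determines its validity and its good decisions. Each half contains at least $m-n\ge49n\xi$ other independent samples. By Proposition 6, the probability of failure is at most
$$2(3/4)^{49n\xi}\le2^{1-20n\xi}.$$
So some pattern fails with probability at most $2^{1-6n\xi}\le1/32$. We can therefore fix a sample with no repetitions and no failing patterns.

Let $U'$ consist of the objects whose decision is in the sample and whose values on $A$ are all denoted by codes. Keep only the attributes in $A$. Replace each decision by 0 or 1, according to the half in which it occurs.

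The pattern with $T=\emptyset$ shows that $U'$ contains both decisions. Every $B\in\Gamma$ still determines the decision. Finally, let $T\notin\Gamma$ and $u\in U'$. Codes of the values in $T(u)$ form a valid pattern, so each half contains a good decision. The corresponding objects from Proposition 6 belong to $U'$ and agree with $u$ on $T$. Thus $U'$ realizes $\Gamma$ with at most $816\xi^4$ values per attribute, which proves (3). ∎

We can now state the change between ranks two and three for any number of decisions.

**Theorem 5.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $k\ge2$,*
$$\rho_2(n,k)\le6\log n+7\qquad\text{and}\qquad\rho_3(n,k)\ge\gamma n^{1/4}.$$

*Proof.* The first inequality is Theorem 1. For the second, apply Theorem 4 to the structure from Theorem 3 with at most $n/4$ attributes. ∎

As a second application, the linear overhead in Proposition 3 cannot be substantially reduced by making the secret longer.

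**Theorem 6.** *There is a constant $\gamma'>0$ such that $\rho(n,k)\ge\gamma' n/\log^2n$ for all sufficiently large $n$ and all $k\ge2$.*

*Proof.* By Theorem 4, it is enough to consider $k=2$. Put $t=2\lceil\log n\rceil$ and $M=\lfloor n/t\rfloor$. Choose distinct sets $E_1,\dots,E_M\subseteq\{1,\dots,t\}$ of size $t/2$, which is possible since $\binom t{t/2}\ge n$. Take blocks $W_1,\dots,W_M$ and copies $E_i^j$ as in Section 6. Let the minimal members of $\Gamma$ be the sets $E_i^j\cup E_i^{j'}$ with $j\ne j'$.

Consider a realization with at most $q$ values per attribute. For the current context and $s\in\{0,1\}$, let $\mathcal N_s$ consist of the pairs $(j,v)$ with $W_j$ untouched and $v\in W_j(X,s)$. In round $i=1,\dots,M-1$ we freeze one copy of $E_i$ in an untouched block. The frozen set stays outside $\Gamma$, because the sets $E_i$ are distinct and have equal sizes.

In round $i$, consider $(j,v)\in\mathcal N_0$ and $(j',v')\in\mathcal N_1$ with $j\ne j'$. Say that this pair has type $s$ if some object with decision $s$ agrees with $v$ on $E_i^j$ and with $v'$ on $E_i^{j'}$. No pair has both types. By symmetry, assume that at most half of $\mathcal N_0\times\mathcal N_1$ has type 1. Then some $(j,v)\in\mathcal N_0$ has type 1 with at most half of $\mathcal N_1$. After freezing $E_i^j$ according to $v$, only these elements can remain in $\mathcal N_1$.

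Thus each round at least halves $|\mathcal N_0||\mathcal N_1|$. One block remains untouched at the end, so $(Mq^t)^2\ge2^{M-1}$. This gives $\log q=\Omega(n/\log^2n)$. ∎

## 8 Conclusions and Future Directions

We measured the cost of making generalized decisions sharp for a prescribed family of reducts. For every number of decisions, the overhead is at most logarithmic when reducts have two attributes, and it can be polynomial when they have three. For perfect secret sharing on graphs, it follows that no argument valid for all weakly private schemes can prove a lower bound above $\ell+O(\log n)$ bits. A superlogarithmic bound for one-bit secrets must use probabilities.

Our bounds are not tight. For graphs and two decisions, the worst-case overhead lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. We have not extended this lower bound to all $k$, since Theorem 4 loses an additive $\log n$. The right exponent for rank three is unknown, and a factor $\log^2n$ remains for unrestricted rank.

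We also did not limit the number of objects, which may be exponential in our constructions. It would be useful to understand its trade-off with the number of values. Another direction concerns systems in which insufficient subsets exclude some decisions but not all wrong ones, as these are the systems where the ensembles of [1] can improve on single reducts.
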